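# A sharp gain threshold separates three-cluster collapse from programmable dynamics in driven, outlier-dominated E/I networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When excitation is more modular than inhibition, a balanced network acquires a dominant spectral outlier. Giannakakis, Buendía, Vinogradov and Levina found that, without input, this regime has fixed points and no chaos, with a bifurcation when the leading eigenvalue $\lambda$ reaches 4. Here we prove that the driven network has a second transition at exactly $\lambda=6$. The setting is logistic neurons, $M\ge4$ modules in the limit of large module size, and inputs that do not target particular modules. For $\lambda\le6$, the modules collapse onto at most three clusters under every input. For every $\lambda>6$, a suitably designed scalar periodic input makes the period map approximate any orientation-preserving embedding of an $(M-1)$-dimensional ball, on a small region and after rescaling. Both regimes persist with high probability in large finite networks. In particular, for $\lambda>6$ some periodic input produces $\lfloor (M-1)/2\rfloor$ positive Lyapunov exponents on an open set of initial states, although the spectral bulk vanishes.

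## I. Introduction

Random recurrent networks become chaotic when a bulk of eigenvalues crosses the stability threshold [2], whereas an isolated eigenvalue typically creates new fixed points [3]. Giannakakis et al. [1] showed that the modularities $r_E$ and $r_I$ of excitation and inhibition select between these two scenarios in a balanced network. They concluded that chaos needs the bulk-dominated regime, and they obtained their best time-series predictions in the outlier-dominated one.

Their phase diagram, however, describes the network without input, and they leave the driven dynamics open. It is therefore unclear how much of the diagram survives an input, and how many modules a driven reservoir can use.

Earlier work does not settle these questions. In bulk-dominated networks, input has mainly been studied as a way to suppress chaos [4, 5]. Chaos among populations can arise from random coupling between modules [6], and it has recently been found in a periodically forced E/I model of spiking neurons [7]. Low-rank networks can approximate arbitrary dynamical systems if their connectivity is designed for the target [8]. Generic permutation-symmetric vector fields can steer systems of identical particles when their flows may be run in both directions [9]. In the network of Ref. [1], the connectivity is fixed, all modules are statistically identical, and the input only shifts a sigmoid.

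Here we determine how far the simple picture of the outlier-dominated regime extends. Synchrony of the modules survives every unstructured input up to $\lambda=4$. A weaker restriction, to three clusters, survives up to $\lambda=6$. Above 6, a single input signal can produce arbitrary local dynamics. The threshold is the same for every $M\ge4$ and every $r_E>r_I$.

## II. Results

We use the model of Ref. [1], with $N$ neurons in $M$ modules, fixed modularities $r_E>r_I$, and connectivity $W$ normalized to spectral radius $\lambda$ (see Methods). The rates $x\in[0,1]^N$ follow

$$
\dot x_i=-x_i+\phi\big((Wx)_i+s_{\nu(i)}(t)\big),\qquad \phi(y)=\frac1{1+e^{-y}}. \tag{1}
$$

Neuron $i$ receives one of $J$ input channels. Channel $\nu$ is assigned with probability $\pi_\nu$, regardless of module and cell type.

Let $m_a^E$ and $m_a^I$ be the mean rates of the two populations of module $a$, and let a bar denote the average over modules. The current that the mean connectivity delivers to module $a$ is

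$$
y_a=\frac{\lambda}{r_E-r_I}\Big[r_Em_a^E+(1-r_E)\bar m^E-r_Im_a^I-(1-r_I)\bar m^I\Big]. \tag{2}
$$

As $N\to\infty$, these currents obey a closed equation (Supplementary IV),

$$
\dot y_a=-y_a+\lambda\Big[\Phi_t(y_a)-\frac1M\sum_b\Phi_t(y_b)\Big],\qquad \Phi_t(y)=\sum_\nu\pi_\nu\,\phi\big(y+s_\nu(t)\big). \tag{3}
$$

The mean $\bar y$ decays as $e^{-t}$, so the hyperplane $H=\{y:\sum_a y_a=0\}$ is invariant and attracting. For constant input, Eq. (3) is a gradient flow on $H$, in agreement with the absence of chaos reported in Ref. [1].

### A. For $\lambda\le6$, no input keeps four modules apart

Define the spread and the four-module separation by

$$
R(y)=\max_a y_a-\min_a y_a,\qquad \Gamma(y)=\max_{|A|=4}\ \min_{a\ne b\in A}|y_a-y_b| .
$$

If $\Gamma(y)<\delta$, three intervals of length $\delta$ cover all $M$ currents.

**Theorem 1.** *Let $y(t)$ solve Eq. (3) with any measurable input and any initial state.*

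*(a) If $\lambda\le4$, then $R(y(t))\to0$.*

*(b) If $\lambda\le6$ and $M\ge4$, then $\Gamma(y(t))\to0$.*

*(c) If $\lambda<6$, $R(y(0))\le6$ and $0<\delta\le1/4$, then any four given modules are pairwise at least $\delta$ apart for a total time of at most*

$$
\frac{36\log(3/\delta)}{(6-\lambda)\,\delta^2}.
$$

Part (a) is an elementary contraction estimate. The number three in (b) cannot be lowered for any $\lambda>4$. With zero input, $(-b,0,\dots,0,b)$ is an equilibrium when $b=(\lambda/2)\tanh(b/2)>0$.

The mechanism is a Lyapunov function shared by all inputs, a cross-ratio of four points $e^{iy_a}$ on the unit circle. It decreases because the logistic function satisfies $\phi'+\phi'''\le1/6$. The points keep their order on the circle because the spread eventually stays below 6, and $6<2\pi$.

Since the input is arbitrary, the theorem also covers a closed loop in which a trained readout is fed back through the input channels. At each late time, the limiting reservoir has at most $3J$ distinct firing rates, up to a vanishing error, whatever the number of modules (Supplementary I).

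### B. For $\lambda>6$, one scalar input programs arbitrary local dynamics

We now give every neuron the same signal $s(t)$. For a $T$-periodic signal, let $\mathcal P$ be the time-$T$ map of Eq. (3). Let $B$ be the closed unit ball of $H$.

**Theorem 2.** *Let $M\ge3$ and $\lambda>6$, and let $\Psi:B\to H$ be a smooth orientation-preserving embedding. For every integer $q\ge0$ and every $\delta>0$, there are a smooth periodic scalar input, a point $y^0\in H$ and a radius $\varrho>0$ such that*

$$
\Big\|\frac{\mathcal P(y^0+\varrho\,\cdot)-y^0}{\varrho}-\Psi\Big\|_{C^q(B)}<\delta .
$$

*Every state in $y^0+\varrho B$ has $M$ distinct entries, all in $(-1,1)$. The input amplitude is bounded by a constant that depends only on $\lambda$.*

Taking $\Psi(\xi)=\xi/2$ gives an attracting periodic response in which all $M$ modules stay apart. Thus, for $M\ge4$, **some input keeps four modules apart if and only if $\lambda>6$, and in that case some input keeps all of them apart.** By structural stability, every hyperbolic attractor of such an embedding also occurs, up to conjugacy, with no change of weights.

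Near synchrony, switching the input adjusts the first four Taylor coefficients of the effective nonlinearity. A two-point Gauss quadrature shows that all four can be given either sign, independently, when $\lambda>6$. The Lie brackets of the four resulting flows then generate everything else. This is why larger $M$ brings no further threshold.

### C. Both regimes persist in finite random networks

**Theorem 3.** *Fix all parameters of the model except $N$, with $r_E>r_I$.*

*(a) Let $\lambda\le6$, $M\ge4$ and $\delta>0$. There is a constant $C$ such that, with probability tending to one as $N\to\infty$, every solution of Eq. (1) under every input satisfies*

$$
\limsup_{t\to\infty}\frac1t\,\big|\{t'\le t:\Gamma(y(t'))\ge\delta\}\big|\le\frac{C}{\log N},
$$

*where $y$ is given by Eq. (2).*

*(b) Let $\lambda>6$ and $M\ge3$. There are a smooth periodic scalar input and a rate $c>0$, depending only on $M$ and $\lambda$, with the following property. With probability tending to one, Eq. (1) has a nonempty open set of initial states with at least $k=\lfloor (M-1)/2\rfloor$ Lyapunov exponents of size at least $c$. Precisely, each of these states has a $k$-dimensional space of infinitesimal perturbations whose nonzero elements satisfy $\liminf_{t\to\infty}t^{-1}\log\|\xi(t)\|\ge c$.*

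The input in (b) is chosen before the network is sampled. The bulk radius of $W$ tends to zero, so this chaos is carried by the outlier modes.

## III. Discussion

The outlier-dominated regime contains a transition that the autonomous phase diagram does not show. A gain above 6 is necessary for unstructured input to sustain more than three module states, and it is sufficient for arbitrary local dynamics in all $M-1$ dimensions. The transition cannot be seen with two modules, where the period map is an increasing map of a line. The four modules simulated in Ref. [1] are the smallest case in which the cluster bound is a restriction.

The proofs build on several known ideas. Cross-ratios are conserved in sinusoidally coupled identical oscillators [10, 11]. Their monotonicity under a negative Schwarzian derivative is classical [12], as is the related bound of three periodic solutions for Abel equations [13]. Approximating diffeomorphisms by controlled flows goes back to geometric control theory [14], and universality after rescaling follows Turaev [15]. The analysis of leading Taylor terms is the method of Cartan, Singer and Sternberg [16]. To our knowledge, the new elements are the cross-ratio inequality for logistic networks, the computation of their Lie algebra, and the exact coincidence of the two thresholds.

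The results have several limitations. The inputs in Theorem 2 are designed, their periods may be very long, and they act on a small region. We make no claim about typical inputs or about the size of the basins. Theorem 1 concerns module averages, so it does not bound the prediction error of a small reservoir whose readout exploits finite-size heterogeneity. It also does not cover module-specific input, where distinct constant drives already separate the modules. Finally, we have not determined whether the three remaining clusters can be driven into chaos for $4<\lambda\le6$.

## IV. Methods

### A. Connectivity and input

Each module has $n$ excitatory and $n$ inhibitory neurons, so $N=2Mn$. Fix $p\in(0,1]$ and $0\le r_I<r_E\le1$. A neuron of type $\alpha\in\{E,I\}$ in module $b$ connects to a neuron in module $a$ with probability

$$
p\,\big[r_\alpha\delta_{ab}+(1-r_\alpha)/M\big].
$$

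Weight magnitudes have a fixed bounded distribution with mean $w>0$, and inhibitory weights are negative. All connections, magnitudes and channel assignments are independent. If $\tilde W$ is the resulting matrix and $\lambda_{\tilde W}$ its spectral radius, then $W=\lambda\tilde W/\lambda_{\tilde W}$.

### B. Standard results used

**F1 (flows [17]).** On compact sets where they exist, flows depend continuously on their vector fields in the smooth topology. The flow of a convex combination of smooth fields is a limit of compositions of their forward flows. The flow of any element of the Lie algebra they generate is a limit of compositions of their forward and backward flows. These limits hold in every $C^q$.

**F2 (disc theorem [18]).** An orientation-preserving embedding of a closed ball of $\mathbb R^d$ into $\mathbb R^d$ is the restriction of the time-one map of a smooth, compactly supported, time-dependent field.

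**F3 (Poincaré [19]).** An analytic field that vanishes at a point with identity Jacobian is linearized near that point by an analytic change of coordinates tangent to the identity.

**F4 (Pieri's rule [20]).** For $d\ge2$ and $m\ge1$, the homogeneous polynomial fields of degree $m$ on $\mathbb R^d$ form a direct sum of two inequivalent irreducible $\mathfrak{sl}_d$-modules. These are the divergence-free fields and the radial fields $h(\xi)\xi$.

**F5 (Plykin [21]).** Some smooth orientation-preserving diffeomorphism of the plane has a uniformly hyperbolic attractor with one unstable direction.

**F6 (matrix norm [22]).** An $N\times N$ matrix with independent, centered, uniformly bounded entries has operator norm $O(\sqrt N)$ with probability tending to one.

# Supplementary information

## I. A cross-ratio decreases under every input

### Order and spread

All coordinates of a solution of Eq. (3) solve the same scalar equation,

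$$
\dot y_a=f_t(y_a)-c(t),\qquad f_t(y)=-y+\lambda\Phi_t(y),
$$

with a common term $c(t)$. By uniqueness, equalities and strict inequalities between coordinates persist. Since $\sup_y[\phi(y+R)-\phi(y)]=\tanh(R/4)$, we have

$$
\dot R\le-R+\lambda\tanh(R/4).
$$

For $\lambda\le4$ the right side is negative for all $R>0$, which proves Theorem 1(a). For $\lambda\le6$ it is below $-1/2$ whenever $R\ge6$. Hence the region $R\le6$ is invariant and is reached by time $2R(y(0))$. We work in this region from now on.

### The Lyapunov function

Take four distinct coordinates, labeled so that $y_1<y_2<y_3<y_4$. For $a<b$, put $y_{ab}=y_b-y_a$ and $S_{ab}=\sin(y_{ab}/2)>0$. Define

$$
\chi=\frac{S_{12}S_{34}}{S_{14}S_{23}},\qquad \mathcal K[f]=\sum_{a=1}^4f(y_a)\,\frac{\partial\log\chi}{\partial y_a}.
$$

The linear functional $\mathcal K$ annihilates constants, so $\frac{d}{dt}\log\chi=\mathcal K[f_t]$.

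**Lemma 1.** *If $f$ is smooth and $f'+f'''\le0$ on $[y_1,y_4]$, then $\mathcal K[f]\le0$. Equality holds only if $f'+f'''$ vanishes on the whole interval. Moreover, $\mathcal K[\mathrm{id}]\ge y_{13}y_{24}/6$.*

*Proof.* Let $y_*$ be the midpoint of the interval, held fixed, and set $v=\tan((y-y_*)/2)$. Then

$$
\chi=\frac{(v_2-v_1)(v_4-v_3)}{(v_4-v_1)(v_3-v_2)}.
$$

The velocity $\dot y=f(y)$ becomes $\dot v=g(v)=\frac12(1+v^2)f(y)$, and differentiation gives

$$
g'''(v)=\frac{4\,[f'(y)+f'''(y)]}{(1+v^2)^2}.
$$

In terms of divided differences,

$$
\mathcal K[f]=g[v_1,v_2]+g[v_3,v_4]-g[v_1,v_4]-g[v_2,v_3]=(v_3-v_1)(v_4-v_2)\,g[v_1,v_2,v_3,v_4].
$$

The third divided difference is the integral of $g'''$ against a weight that is positive on $(v_1,v_4)$. This proves the first two claims.

Next, $\mathcal K[\mathrm{id}]=\psi(y_{12})+\psi(y_{34})-\psi(y_{14})-\psi(y_{23})$, where $\psi(u)=\frac u2\cot\frac u2$. For $|u|<2\pi$ we have $\psi(u)=1-\sum_{j\ge1}c_ju^{2j}$, with all $c_j>0$ and $c_1=1/12$. Therefore

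$$
\mathcal K[\mathrm{id}]=\sum_{j\ge1}c_j\big(y_{14}^{2j}+y_{23}^{2j}-y_{12}^{2j}-y_{34}^{2j}\big).
$$

Every term is nonnegative because $y_{14}\ge y_{12}+y_{34}$, and the first equals $y_{13}y_{24}/6$. ∎

The logistic function satisfies $\phi'''=\phi'(1-6\phi')$. Consequently,

$$
f_t'+f_t'''=-\Big(1-\frac\lambda6\Big)-\frac\lambda6\sum_\nu\pi_\nu\big[1-6\phi'(y+s_\nu)\big]^2 . \tag{S1}
$$

Applying Lemma 1 to $f_t+(1-\lambda/6)\,\mathrm{id}$ gives, for $\lambda\le6$,

$$
\frac{d}{dt}\log\chi\le-\frac{6-\lambda}{36}\,y_{13}\,y_{24}. \tag{S2}
$$

### Proof of Theorem 1(b, c)

Let $\delta\le1/4$. Call a time *separated* if the four coordinates are then pairwise at least $\delta$ apart. At such a time $\delta/3\le S_{ab}\le1$, so $|\log\chi|\le2\log(3/\delta)$. Thus $\log\chi$, which never increases, falls by at most $4\log(3/\delta)$ between any two separated times. By Eq. (S2), it falls at rate at least $(6-\lambda)\delta^2/9$ at separated times. This proves (c).

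For $\lambda=6$, consider $\mathcal K[-\mathrm{id}+6\phi(\cdot+s)]$ at separated configurations. It is a continuous function of $y_1+s$ and of the three gaps, and the gaps range over a compact set. It is strictly negative by Lemma 1 and Eq. (S1), since $6\phi'=1$ at only two points. As $y_1+s\to\pm\infty$, it tends uniformly to $-\mathcal K[\mathrm{id}]\le-2\delta^2/3$. It is therefore bounded above by a negative constant that depends only on $\delta$. By linearity, the same bound holds for $\mathcal K[f_t]$.

Summing over quadruples and adding the initial transient gives, for all $\lambda\le6$,

$$
\big|\{t\ge0:\Gamma(y(t))\ge\delta\}\big|\le 2R(y(0))+\tau(\delta,M,\lambda), \tag{S3}
$$

where $\tau$ is finite and independent of the input. Because $\dot y$ is bounded, $\Gamma(y(t))$ is Lipschitz in $t$. Since Eq. (S3) holds for every $\delta$, it forces $\Gamma\to0$. ∎

To pass from currents to rates, note that $f_t'\ge-1$. If $|y_a-y_b|\le\delta<1$ at time $t$, this gap was at most $\delta e^u$ at time $t-u$. In the limit, a neuron of module $a$ with channel $\nu$ obeys $\dot x=-x+\phi(y_a+s_\nu)$. Two neurons with the same channel in modules $a$ and $b$ therefore differ at time $t$ by at most

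$$
e^{-t}+\int_0^\infty e^{-u}\min(1,\delta e^u)\,du=e^{-t}+\delta\,[1+\log(1/\delta)].
$$

This gives the bound of $3J$ rates stated in the main text.

## II. A scalar input generates four reversible flows

Let $P$ be the orthogonal projection onto $H$. For $z\in H$, define the moments and vector fields

$$
\mu_k(z)=\frac1M\sum_az_a^k,\qquad X_k(z)=P(z_1^k,\dots,z_M^k).
$$

In particular, $\mu_1=0$, $X_0=0$ and $X_1(z)=z$.

**Lemma 2.** *Let $\lambda>6$. Let $G$ be a finite composition of flows of $\pm X_1,\dots,\pm X_4$, defined on a compact set $K\subset H$, and fix $q$ and $\delta>0$. For every sufficiently small $\varepsilon>0$, some smooth periodic input gives*

$$
\|\varepsilon^{-1}\mathcal P(\varepsilon\,\cdot)-G\|_{C^q(K)}<\delta .
$$

*Its amplitude is bounded in terms of $\lambda$ alone.*

*Proof.* With constant input $s$ and $y=\varepsilon z$, Eq. (3) becomes

$$
\dot z=\sum_{k=1}^4\frac{\varepsilon^{k-1}}{k!}\,b_k(s)X_k(z)+O(\varepsilon^4),\qquad b=(\lambda\phi'-1,\ \lambda\phi'',\ \lambda\phi''',\ \lambda\phi''''). \tag{S4}
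$$

The error bound holds with all derivatives on compact sets.

We claim that $0$ is interior to the convex hull of $b(\mathbb R)$. Otherwise, some $\ell\ne0$ satisfies $\ell\cdot b(s)\le0$ for all $s$. Each $\phi^{(k)}$ equals $\phi'$ times a polynomial in $\phi$ of degree exactly $k-1$. Hence $\sum_k\ell_k\phi^{(k)}=\phi'\,h(\phi)$ for a nonzero polynomial $h$ of degree at most three. Integrating over $s$ gives $\int_0^1h=\ell_1$, and the assumed inequality reads

$$
\lambda\,v(1-v)\,h(v)\le\ell_1\qquad(0<v<1).
$$

Letting $v\to0$ shows that $\ell_1\ge0$. The two-point Gauss rule is exact for cubics, and its nodes $v_\pm=\frac12\pm\frac1{2\sqrt3}$ satisfy $v_\pm(1-v_\pm)=1/6$. Thus

$$
\ell_1=\frac{h(v_-)+h(v_+)}2\le\frac6\lambda\,\ell_1 .
$$

Since $\lambda>6$, we get $\ell_1=0$. Then $h\le0$ and $\int_0^1h=0$, so $h=0$. This contradiction proves the claim.

It follows that there are $\kappa>0$ and finitely many input values, depending only on $\lambda$, whose fields (S4) have the eight convex combinations

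$$
\pm\kappa\,\varepsilon^{k-1}X_k+O(\varepsilon^4),\qquad k=1,\dots,4.
$$

Running one of these for time $t/(\kappa\varepsilon^{k-1})$ gives the time-$t$ flow of $\pm X_k+O(\varepsilon)$. For small $\varepsilon$, a concatenation of such flows approximates $G$.

Now fix $\varepsilon$. By F1, each convex combination can be replaced by rapid switching among the input values. Finally, smooth the resulting input near its jumps and endpoints, and extend it periodically. This bounded change, made on a set of arbitrarily small measure, changes the map arbitrarily little in $C^q$. ∎

## III. Four flows generate all local dynamics

Let $M\ge3$ and $d=M-1$. Let $\mathfrak L$ be the real Lie algebra generated by $X_1,\dots,X_4$, and set $z_a^*=a-(M+1)/2$. Let $G_m$ be the space of degree-$m$ Taylor terms at $z^*$ of those elements of $\mathfrak L$ that have no terms of lower degree. Then $[G_m,G_l]\subset G_{m+l-1}$.

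**Lemma 3.** *For every $m\ge0$, $G_m$ contains all homogeneous polynomial fields of degree $m$ on $H$.*

We view fields as derivations, so that $[U,V]=DV\,U-DU\,V$. Direct differentiation gives

$$
X_j\mu_k=k(\mu_{j+k-1}-\mu_j\mu_{k-1}), \tag{S5}
$$

$$
[X_j,X_k]=(k-j)X_{j+k-1}-k\mu_jX_{k-1}+j\mu_kX_{j-1}. \tag{S6}
$$

### Constant terms

Associate with a field $V$ the operator $\hat V=V+\operatorname{div}V$, so that $[\hat U,\hat V]=\widehat{[U,V]}$. By Eq. (S5), $kX_{k-1}\mu_2=2X_1\mu_k$. The derivatives of the coefficients therefore cancel when we take the divergence of Eq. (S6) with $j=2$, and

$$
[\hat X_2,\hat X_k]=(k-2)\hat X_{k+1}-k\mu_2\hat X_{k-1}+2\mu_k\hat X_1 .
$$

Put $Z_k=X_k$ for $k\le3$ and $Z_{k+1}=[X_2,Z_k]$ for $k\ge3$. Each $Z_k$ belongs to $\mathfrak L$ and is homogeneous of degree $k$. By induction,

$$
\hat Z_k=(k-3)!\,\hat X_k+\sum_{j<k}c_{kj}\hat X_j\qquad(k\ge3), \tag{S7}
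$$

with polynomial coefficients $c_{kj}$. By the Vandermonde determinant, $X_1,\dots,X_d$ form a basis of $H$ at $z^*$. So do $Z_1,\dots,Z_d$, and hence $G_0=H$.

### Linear terms with range in a plane

Let $\mathfrak g(z)$ be the Lie algebra of Jacobians at $z$ of the elements of $\mathfrak L$ that vanish at $z$. Thus $G_1=\mathfrak g(z^*)$.

Put $u_0=\mu_2$ and $u_{j+1}=X_2u_j$. Then $u_1=2\mu_3$ and $u_2=6(\mu_4-\mu_2^2)$. In general, $u_j$ is homogeneous of degree $j+2$ and equals $(j+1)!\,\mu_{j+2}$ plus a polynomial in lower moments. On $H$ we have $\mathrm d\mu_{k+1}=\frac{k+1}{M}\langle X_k,\cdot\rangle$, so the differentials $\mathrm du_j$ span the dual space $H^*$ at $z^*$.

Define $Y_0=[X_2,X_3]-X_4$ and $Y_{j+1}=[X_2,Y_j]$. Equation (S6) and induction give

$$
Y_j=u_{j+1}X_1-(j+3)\,u_jX_2\ \in\mathfrak L . \tag{S8}
$$

Subtracting the same combination with its coefficients frozen at $z$ shows that $\mathfrak g(z)$ contains

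$$
A_j(z)=X_1\otimes\mathrm du_{j+1}-(j+3)\,X_2\otimes\mathrm du_j .
$$

These maps belong to the Lie algebra $\mathfrak a(z)$ of traceless maps with range in the plane spanned by $X_1(z)$ and $X_2(z)$. Near $z^*$, this algebra has dimension $2d-1$. We claim that the $A_j(z)$ generate it. Linear independence of finitely many commutators is an open condition, so it suffices to treat $z=z^*$.

Write $e=X_1(z^*)$ and $e'=X_2(z^*)$. Then $\mathrm du_j(e)=(j+2)u_j$ and $\mathrm du_j(e')=u_{j+1}$. Because $-z^*$ is a permutation of $z^*$, we have $u_j(z^*)=0$ for odd $j$. Also $u_0>0$, and $u_2>0$ because $M\ge3$.

Let $\mathcal O$ and $\mathcal E$ be the spans of the $\mathrm du_j$ with odd and even $j$, respectively. Then $\mathcal O$ annihilates $e$, $\mathcal E$ annihilates $e'$, and $\mathcal O+\mathcal E=H^*$. Choose $\alpha_0\in\mathcal O$ and $\beta_0\in\mathcal E$ with $\alpha_0(e')=\beta_0(e)=1$.

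The map $A_1/(4u_2)$ has eigenvalue $1$ on $e$, eigenvalue $-1$ on $e'$, and vanishes on a complement of their span. Under its adjoint action, elements of $e\otimes\mathcal O$ have components of weights 1 and 2 only. Elements of $e'\otimes\mathcal E$ have components of weights $-1$ and $-2$ only. Splitting each $A_j$ with even $j$ by the sign of the weight shows that the generated algebra contains $e\otimes\mathcal O$ and $e'\otimes\mathcal E$. It therefore also contains their commutators

$$
C(\alpha,\beta)=\alpha(e')\,e\otimes\beta-\beta(e)\,e'\otimes\alpha\qquad(\alpha\in\mathcal O,\ \beta\in\mathcal E).
$$

Modulo $e\otimes\mathcal O+e'\otimes\mathcal E$, every element of $\mathfrak a(z^*)$ has the form $e\otimes\beta+e'\otimes\alpha$ with $\beta(e)+\alpha(e')=0$. This map equals $C(\alpha_0,\beta)-C(\alpha+\beta(e)\alpha_0,\beta_0)$, which proves the claim.

### All linear terms

Let $\psi_t$ be the flow of $Z_k$, and let $V\in\mathfrak L$. The value and Jacobian of $(\psi_t)_*V$ at $z^*$ are analytic in $t$. Their derivatives at $t=0$ are the values and Jacobians of iterated brackets of $V$ with $-Z_k$. Hence this pair stays in the finite-dimensional space of such pairs attained by $\mathfrak L$. It follows that conjugation by $D\psi_t$ maps $\mathfrak g(\psi_{-t}z^*)$ into $G_1$.

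For small $t\ne0$ and $z=\psi_{-t}z^*$, we have just shown that $\mathfrak g(z)$ contains $X_1(z)\otimes\ell$ whenever $\ell(X_1(z))=0$. Homogeneity gives $(\psi_t)_*X_1=X_1+t(k-1)Z_k$. Therefore $G_1$ contains $v_k\otimes\ell$ whenever $\ell(v_k)=0$, where

$$
v_k=e+t(k-1)Z_k(z^*),\qquad k=1,\dots,d.
$$

These vectors form a basis. In this basis $G_1$ contains every off-diagonal matrix unit, so $\mathfrak{sl}(H)\subset G_1$.

To obtain a nonzero trace, invert the triangular system (S7) and freeze its coefficients at $z^*$. This shows that each $X_k$ has the same value and divergence at $z^*$ as some element of $\mathfrak L$. Choose a polynomial $h$ with $h(z_a^*)=0$ and $h'(z_a^*)=1$ for all $a$. The field $P(h(z_1),\dots,h(z_M))$ is a linear combination of the $X_k$. At $z^*$ it vanishes and has divergence $d$. Hence $G_1=\mathfrak{gl}(H)$.

### Quadratic and higher terms

By F4, $G_2$ contains all quadratic fields unless it consists only of radial fields or only of divergence-free fields. We exclude both cases.

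*Suppose $G_2$ is radial.* Every partial derivative of a field $U\in G_3$ lies in $G_2$. Euler's identity then gives $U=h(\xi)\xi$. But $\partial_iU=(\partial_ih)\,\xi+h\,\partial_i\xi$ is radial only if $h=0$. So $G_3=0$, and by differentiation $G_m=0$ for all $m\ge3$. This makes $\mathfrak L$ finite-dimensional.

On the line $z=t\,(M-1,-1,\dots,-1)$, however, $X_2$ acts as $(M-2)t^2\partial_t$. There

$$
u_j=(M-1)(M-2)^j(j+1)!\,t^{j+2}.
$$

Since $X_1$ and $X_2$ are independent near $z^*$, the fields $Y_j$ in Eq. (S8) are nonzero. They have distinct degrees, which is a contradiction.

*Suppose $G_2$ is divergence-free.* By differentiation, so is every $G_m$ with $m\ge2$. Choose $V_*\in\mathfrak L$ that vanishes at $z^*$ with identity Jacobian, and linearize it by F3. This leaves the spaces $G_m$ unchanged. In the new coordinates, $\operatorname{ad}V_*$ multiplies terms of degree $m$ by $m-1$. Applying a polynomial in $\operatorname{ad}V_*$ to remove the lower terms shows that the degree-$m$ term of every element of $\mathfrak L$ lies in $G_m$.

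Every element of $\mathfrak L$ therefore has constant divergence with respect to the volume of the new coordinates, and every bracket has zero divergence. Since $[X_1,X_k]=(k-1)X_k$, the fields $X_2$, $X_3$, $X_4$ and $Y_0$ are divergence-free. Equation (S8) gives

$$
0=\operatorname{div}Y_0=u_1\operatorname{div}X_1+X_1u_1-3X_2u_0=u_1\operatorname{div}X_1 .
$$

As $u_1$ is a nonzero polynomial, $X_1$ is divergence-free too. Then so is all of $\mathfrak L$, which contradicts $\operatorname{div}V_*=d$.

Thus $G_2$ contains all quadratic fields. Suppose $G_m$ contains all fields of degree $m\ge2$. Then $G_{m+1}$ contains

$$
[\xi_1^2\partial_1,\ \xi_1^m\partial_2]=m\,\xi_1^{m+1}\partial_2,\qquad [\xi_1^m\partial_2,\ \xi_2^2\partial_2]=2\,\xi_1^m\xi_2\,\partial_2 .
$$

The first field is not radial and the second is not divergence-free. F4 and induction complete the proof of Lemma 3. ∎

### Proof of Theorem 2

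By F2, time discretization and polynomial approximation, $\Psi$ is a $C^q$ limit of finite compositions of flows of polynomial fields.

Let $U=\sum_mU_m$ be one such field, split into homogeneous terms. By Lemma 3, choose $V_m\in\mathfrak L$ with leading term $U_m$ at $z^*$. Then $V^\rho=\sum_m\rho^{1-m}V_m$ belongs to $\mathfrak L$, and

$$
\rho^{-1}V^\rho(z^*+\rho\xi)=U(\xi)+O(\rho),
$$

with all derivatives on compact sets.

Fix one small $\rho<1/2$ for all the fields involved. By F1, replace each flow of a field $V^\rho$ by a composition of flows of $\pm X_1,\dots,\pm X_4$. Finally, apply Lemma 2 on $K=z^*+\rho B$. The theorem follows with $y^0=\varepsilon z^*$ and $\varrho=\varepsilon\rho$, for $\varepsilon$ small enough. ∎

## IV. Finite networks

### Reduction to module currents

We use root-mean-square norms on $\mathbb R^M$ and $\mathbb R^N$. Let $\iota:\mathbb R^M\to\mathbb R^N$ be the isometry that copies the value of each module to its neurons. Write Eq. (2) as $y=Lx$. The norm of $L$ is independent of $N$, and

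$$
L\iota=\lambda P,\qquad A:=\frac{\mathbb E\tilde W}{npw(r_E-r_I)}=\frac{\iota L}{\lambda}.
$$

The matrix $A$ is orthogonally similar to a fixed $2M\times2M$ matrix padded with zeros, and $A^3=A^2$. Its only nonzero eigenvalue is therefore 1, which is semisimple, and its multiplicity is $M-1$. Hence

$$
\|(\zeta-A)^{-1}\|\le C\big(|\zeta-1|^{-1}+|\zeta|^{-1}+|\zeta|^{-2}\big).
$$

By F6, $\tilde W/[npw(r_E-r_I)]=A+E$ with $\|E\|=O(N^{-1/2})$. For $0\le t\le1$, the eigenvalues of $A+tE$ lie within $O(N^{-1/2})$ of 1 or within $O(N^{-1/4})$ of 0. By continuity in $t$, exactly $M-1$ of them lie near 1. So the spectral radius of $A+E$ is $1+O(N^{-1/2})$.

Put $\epsilon=N^{-1/3}$. With probability tending to one, $\|W-\iota L\|\le\epsilon$. By Chebyshev's inequality, the channel frequencies in every population are also within $\epsilon$ of $\pi$. We work on this event.

Let $F_t$ be the right side of Eq. (3). Since $\|Wx-\iota y\|\le\epsilon$, applying $L$ to Eq. (1) gives

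$$
\dot y=F_t(y)+O(\epsilon), \tag{S9}
$$

uniformly in time, state and input.

### Proof of Theorem 3(a)

Divide time into windows of length $c_0\log N$. In each window, compare $y$ with the solution of Eq. (3) that starts from the same point. By Gronwall's inequality, their coordinates differ by less than $\delta/4$ if $c_0$ is small and $N$ is large. Whenever $\Gamma(y)\ge\delta$, the comparison solution therefore has $\Gamma\ge\delta/2$. Because $y=Lx$ is uniformly bounded, Eq. (S3) limits this to a bounded time in each window. ∎

### Proof of Theorem 3(b)

Say that a map $\Psi$ has the *cone property* on a nonempty compact set $K$ if $\Psi(K)\subset\operatorname{int}K$ and the following holds. There are $\theta>1$ and a continuous family of quadratic forms $Q_y$, each positive definite on some $k$-dimensional subspace, such that

$$
Q_{\Psi(y)}\big(D\Psi(y)\,\eta\big)>\theta\,Q_y(\eta)\qquad(y\in K,\ \eta\ne0). \tag{S10}
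$$

This property is preserved by rescaling and by $C^1$-small perturbations. It holds on a small trapping neighborhood of any hyperbolic attractor with $k$ unstable directions. Indeed, one takes $Q=\|\eta^u\|^2-\|\eta^s\|^2$ in an adapted metric and extends it continuously [23].

Take the product of $k$ copies of the map in F5, together with a contraction of a line if $M-1$ is odd. Rescale it so that its attractor lies in the interior of $B$. Theorem 2 with $q=1$ provides a $T$-periodic input for which $\mathcal P$ has the cone property on some $K\subset H\cap(-1,1)^M$. Fix this input.

We first extend the property from $H$ to $\mathbb R^M$. The map $\mathcal P$ multiplies $\bar y$ by $e^{-T}$. Set

$$
K'=\{y:Py\in K,\ |\bar y|\le\beta\},\qquad Q'_y(\eta)=Q_{Py}(P\eta)-C_0\,\bar\eta^2 .
$$

The last term adds $C_0(\theta-e^{-2T})\bar\eta^2$ to the margin in Eq. (S10). For large $C_0$, this absorbs all other terms that involve $\bar\eta$ at points of $K$. By continuity, the cone property holds on $K'$ for small $\beta$.

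Now let $\xi$ be an infinitesimal perturbation of Eq. (1), and put $\eta=L\xi$. With componentwise products,

$$
\dot\xi=-\xi+\phi'(Wx+s)\,W\xi=-\xi+\iota\big[\phi'(y+s)\,\eta\big]+O(\epsilon\|\xi\|).
$$

The error estimate uses $\|Wx-\iota y\|\le\epsilon$ and $\max_a|\eta_a|\le C\|\xi\|$. Applying $L$ gives $\dot\eta=DF_t(y)\,\eta+O(\epsilon\|\xi\|)$.

Let a superscript $+$ denote values one period later. Together with Eq. (S9), Gronwall's inequality yields

$$
y^+=\mathcal P(y)+O(\epsilon),\qquad \eta^+=D\mathcal P(y)\,\eta+O(\epsilon\|\xi\|),\qquad \|\xi^+\|\le\big(e^{-T}+O(\epsilon)\big)\|\xi\|+C\|\eta\| .
$$

For large $N$, the open set $\mathcal U=\{x\in(0,1)^N:Lx\in\operatorname{int}K'\}$ is therefore mapped into itself. It is nonempty, since it contains $\frac12+\iota y/\lambda$ for $y\in\operatorname{int}K$. On $\mathcal U$, with positive constants independent of $N$,

$$
Q'_{y^+}(\eta^+)-\theta Q'_y(\eta)\ge c_1\|\eta\|^2-o(1)\|\xi\|^2,\qquad \|\xi^+\|^2\le\|\xi\|^2+C_1\|\eta\|^2 .
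$$

Define $\mathcal Q_x(\xi)=Q'_{Lx}(L\xi)-\kappa\|\xi\|^2$, with fixed $0<\kappa\le c_1/C_1$. For large $N$,

$$
\mathcal Q_{x^+}(\xi^+)-\theta\,\mathcal Q_x(\xi)\ge(c_1-\kappa C_1)\|\eta\|^2+\big[\kappa(\theta-1)-o(1)\big]\|\xi\|^2\ge0 .
$$

By compactness, each $Q_y$ is at least $c_2\|\eta\|^2$ on some $k$-dimensional subspace of $H$, with a uniform $c_2>0$. Choose $\kappa<c_2\lambda^2$ as well. Then $\mathcal Q_x$ is positive definite on the image of this subspace under $\eta\mapsto\iota\eta/\lambda$.

On that image, $\mathcal Q$ grows by a factor of at least $\theta$ in every period. Since $\mathcal Q_x(\xi)\le C\|\xi\|^2$, these perturbations grow at rate at least $c=(\log\theta)/(2T)$. ∎
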